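\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[capitalize]{cleveref}

\newcommand*{\eps}{\varepsilon}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\OPT}{\mathrm{OPT}}
\newcommand*{\Ccal}{\mathcal{C}}
\newcommand*{\F}{\mathbb{F}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\ft}{\widetilde{f}}
\newcommand*{\Gt}{\widetilde{G}}
\newcommand*{\wt}{\widetilde{w}}
\newcommand*{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand*{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand*{\kswalk}{\texttt{ks-walk}}
\newcommand*{\kspeel}{\texttt{ks-peel}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

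\setlist[itemize]{noitemsep,nolistsep}

\title{Recovering Knapsack from the Configuration LP of Bin-Packing:\\
A Tight Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For any variant of bin-packing, an $\alpha$-approximation algorithm for the associated
knapsack problem (KS) yields an $\alpha(1+\eps)$-approximation algorithm for the
configuration LP. We determine how much of the converse is true.
With $n$ items and a black box that solves the LP within a factor $1+\eps$,
approximating KS within $1+\delta$ takes $2^{\Theta(\eps n/\delta)}$ calls,
up to polynomial factors, for $22/n \le \eps \le 1$ and $2\eps \le \delta \le n$.
So the best ratio with polynomially many calls is $1+\Theta(\eps n/\log n)$.
The failure of the converse is not confined to black boxes.
We construct variants whose configuration LP has a PTAS, although KS is hard to approximate
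within $n^{1/2-\nu}$ for any fixed $\nu>0$ unless $\mathrm{NP}=\mathrm{RP}$,
and within $n/(\log n \log\log n)$ under the randomized exponential time hypothesis.
\end{abstract}

\section{Introduction}

Many approximation algorithms for bin-packing begin by solving the
\emph{configuration LP}, which has a variable for each way of filling one bin.
They differ in the accuracy that they need.
Karmarkar and Karp \cite{kk} solve the LP within a factor of $1+1/n$,
where $n$ is the number of items.
The Round-and-Approx framework \cite{rna} needs only $1+\eps$ for a constant $\eps$.

The usual way to solve this LP is through the \emph{knapsack problem} (KS),
which asks for the most profitable way of filling one bin.
Sharma \cite{sharma} studied this reduction for an abstract bin-packing problem,
in which the family of configurations is arbitrary.
He showed that an $\alpha$-approximation algorithm for KS gives an
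$\alpha(1+\eps)$-approximation algorithm for the LP, even when $\alpha$ is polynomially large.

We ask whether the factor $\alpha$ has to be inherited.
\emph{If KS can only be approximated poorly, must the same be true of the configuration LP?}
There is evidence on both sides.
For exact algorithms the two problems are equivalent \cite{gls}.
On the other hand, an asymptotic approximation scheme for the LP of two-dimensional geometric
bin-packing was obtained from a PTAS for just a special case of KS \cite{bcjps}.

We show that the answer depends on the accuracy of the LP solver, and that the reverse reduction
magnifies its error by a factor of exactly $\Theta(n/\log n)$.
In particular, the two accuracies above lie on opposite sides of a threshold.
Solving the LP within $1+1/n$ gives an approximation scheme for KS.
Solving it within $1+\eps$, for a constant $\eps$, gives nothing beyond
what one gets by testing whether sets of items fit in a bin.

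\subsection{Formal Statement of Our Results}

\paragraph{Preliminaries:}
\begin{itemize}
\item The set of items is $[n] \defeq \{1,\ldots,n\}$.
The family $\Ccal$ of \emph{configurations} consists of subsets of $[n]$.
It contains every singleton and is closed under taking subsets.
\item $\one_X$ is the indicator vector of $X \subseteq [n]$, $e_i \defeq \one_{\{i\}}$,
and $y(X) \defeq \sum_{i \in X} y_i$.
\item $t^+ \defeq \max(t,0)$, and $\lg$ is the logarithm to base 2.
\item In KS we are given profits $p \in \mathbb{R}_{>0}^n$, and
$\OPT \defeq \max_{C \in \Ccal} p(C)$.
An \emph{$\alpha$-approximate solution} is a configuration of profit at least $\OPT/\alpha$.
\item A \emph{feasibility test} takes $X \subseteq [n]$ and reports whether $X \in \Ccal$.
\end{itemize}

\begin{definition}[Configuration LP]
For a demand vector $b \in \mathbb{R}_{\ge 0}^n$, let
\[ f(b) \defeq \min\Big\{ \sum_{C \in \Ccal} x_C \;:\;
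\sum_{C \in \Ccal} x_C \one_C \ge b \textrm{ and } x \ge 0 \Big\}. \]
\end{definition}

\begin{definition}[LP oracle]
For $\eps \in (0,1]$, an $\eps$-accurate LP oracle is a function that maps each
$b \in \mathbb{Z}_{\ge 0}^n$ to a feasible solution $x$ of this LP, given as the list of its
non-zero entries, whose cost $\ft(b) \defeq \sum_C x_C$ is at most $(1+\eps)f(b)$.
A sub-instance oracle is the same, except that it only accepts $b \in \{0,1\}^n$.
\end{definition}

Our main result is the following pair of matching bounds.

\newcommand*{\thmUpper}{Let $\eps \in (0,1]$ and $2\eps \le \delta \le n$.
There is a randomized algorithm that makes $2^{O(\eps n/\delta)}\poly(n/\delta+n)$ calls
to an $\eps$-accurate LP oracle and, with probability at least $2/3$,
returns a $(1+\delta)$-approximate solution to KS.}
\begin{theorem}\label{thm:upper}\thmUpper\end{theorem}

\newcommand*{\thmLower}{Let $22/n \le \eps \le 1$, $\delta \ge \eps$ and
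$r \defeq \floor{\eps n/(22\delta)}$.
Consider any randomized algorithm that makes at most $Q$ queries, each of which is
an LP oracle call or a feasibility test.
There is a family $\Ccal$ and an $\eps$-accurate LP oracle for it on which the algorithm finds a
$(1+\delta)$-approximate solution to KS with unit profits with probability at most $(Q+1)2^{-r}$.}
\begin{theorem}\label{thm:lower}\thmLower\end{theorem}

\begin{corollary}\label{cor:poly}
For $22/n \le \eps \le 1$, the best ratio for KS that can be reached with polynomially many calls
to an $\eps$-accurate LP oracle is $1+\Theta(\eps n/\log n)$.
The hidden constant depends on the degree of the polynomial.
\end{corollary}

Thus accuracy $\eps = O(\log n/n)$ gives a randomized PTAS for KS,
and accuracy $\eps = \omega(\log n/n)$ gives no constant ratio.
For constant $\eps$ the ratio is $\Theta(n/\log n)$, which feasibility tests achieve on their own.

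The demands used in \cref{thm:upper} are polynomially bounded integers.
One may object that a solver for a particular variant is only promised to handle
sets of items taken from the input. This costs at most polylogarithmic factors.

\newcommand*{\thmPeel}{There is a deterministic algorithm that makes $O(n^3)$ calls to an
$\eps$-accurate sub-instance oracle and returns an
$O((1+\eps n)\log^2 n)$-approximate solution to KS.}
\begin{theorem}\label{thm:peel}\thmPeel\end{theorem}

In both algorithms, the running time is polynomial in the input size, the number of calls
and the length of the oracle's answers.

\subsection{Variants in Which Only the LP Is Easy}

\Cref{thm:lower} leaves open the possibility of a converse that looks inside the LP solver.
We rule this out too. A \emph{variant} of bin-packing is a set of instances, each of which
describes a family $\Ccal$ in $\poly(n)$ bits.
Our variants are built for the purpose, and they are defined by a promise:
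we do not claim that valid instances can be recognized efficiently.
Feasibility tests run in polynomial time in all of them,
and the LP algorithms below work for every demand vector.

\newcommand*{\thmNP}{Let $\ell \ge 1$ be an integer and let $\gamma,\kappa > 0$ be rationals with
$\kappa < \frac{1}{\ell+1}-\frac{\gamma}{\ell}$. There is a variant whose configuration LP has a
deterministic polynomial-time $(1+n^{-\gamma})$-approximation algorithm, and for which
KS with unit profits has no randomized polynomial-time $n^{\kappa}$-approximation algorithm
unless $\mathrm{NP}=\mathrm{RP}$. The LP of this variant also has a PTAS.}
\begin{theorem}\label{thm:np}\thmNP\end{theorem}

With $\ell=1$ and small $\gamma$, this gives a PTAS for the LP together with
$n^{\kappa}$-hardness for KS, for any $\kappa<1/2$.
With large $\ell$, it gives polynomial hardness for every $\gamma<1$.
By \cref{thm:upper}, this cannot be extended to $\gamma=1$ unless $\mathrm{NP}=\mathrm{RP}$.

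The \emph{randomized exponential time hypothesis} (rETH) states that no bounded-error randomized
algorithm decides 3-SAT on $k$ variables in time $2^{o(k)}$; see \cite{ip}.
Under it, the ratio $n/\log n$ is almost tight for explicit variants as well.

\newcommand*{\thmETH}{There is a variant whose configuration LP has a deterministic PTAS,
and for which, assuming rETH, KS with unit profits has no randomized polynomial-time
$n/(\lg n \lg\lg n)$-approximation algorithm.}
\begin{theorem}\label{thm:eth}\thmETH\end{theorem}

\subsection{Organization of This Paper}

\Cref{sec:lp} collects basic facts about the configuration LP, and
\cref{sec:prior} relates our results to earlier ones.
\Cref{sec:walk} presents the algorithm \kswalk{} and proves \cref{thm:upper}.
\Cref{sec:peel} presents \kspeel{} and proves \cref{thm:peel}.
\Cref{sec:lower} proves \cref{thm:lower} and \cref{cor:poly}, and
\cref{sec:explicit} proves \cref{thm:np,thm:eth}.
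\Cref{sec:future} lists open problems.

\section{The Configuration LP}
\label{sec:lp}

For $b = \one_X$, the value $f(b)$ is the fractional number of bins needed for the items in $X$.
A general integer vector $b$ corresponds to having $b_i$ copies of item $i$,
no two of which may share a bin.
By LP duality,
\begin{equation}\label{eq:dual}
f(b) = \max_{y \in Y} y^Tb, \qquad\textrm{where } 
Y \defeq \{y \in \mathbb{R}^n_{\ge 0}: y(C) \le 1 \textrm{ for all } C \in \Ccal\}.
\end{equation}
So $f$ is convex and monotone. Since singletons are configurations, $Y \subseteq [0,1]^n$.

The only way in which our algorithms find configurations is by reading them off the oracle's answers.

\begin{lemma}\label{lem:read}
Let $x$ be a feasible solution for demand $b$, and suppose that every configuration in its
support has profit at most $R$. Then $\sum_C x_C \ge p^Tb/R$.
In particular, $f(b) \ge p^Tb/\OPT$.
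\end{lemma}
\begin{proof}
$p^Tb \le \sum_C x_C\, p(C) \le R\sum_C x_C$.
\end{proof}

We will also split the items into groups, as Halld\'orsson \cite{halldorsson} did
for hereditary subset problems.

\begin{lemma}\label{lem:groups}
Partition $[n]$ into $k$ groups.
An $\eps$-accurate oracle for $\Ccal$ gives one for the configurations inside any single group.
Moreover, some group contains a configuration of profit at least $\OPT/k$.
\end{lemma}
\begin{proof}
Set the demands outside the group to 0, and intersect the returned configurations with the group.
For the second claim, intersect an optimal configuration with each group.
\end{proof}

Searching groups of $\ceil{\lg n}$ items exhaustively gives an $O(n/\log n)$-approximation
with polynomially many feasibility tests. This is the baseline mentioned in the introduction.

\section{Comparison with Prior Work}
\label{sec:prior}

\subsection{Equivalence of Optimization and Separation}

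KS is linear optimization over the convex hull of the configurations,
and evaluating $f$ is a membership test for the same polytope.
Gr\"otschel, Lov\'asz and Schrijver \cite{gls} reduce optimization to weak membership.
Lee, Sidford and Vempala \cite{lsv} do so with $\widetilde{O}(n^2)$ calls of inverse-polynomial
accuracy, and Vempala \cite{vempala} shows that nearly $n^2$ calls are needed
for general convex bodies.
These reductions are the reason that an FPTAS for the LP should give an FPTAS for KS.
They say nothing about coarser accuracies.

From KS to the LP, approximation ratios are preserved.
This can be shown by the ellipsoid method \cite{kk,cv} or by Lagrangian methods
\cite{pst,jansen,sharma}.
Jain, Mahdian and Salavatipour \cite{jms} state an approximation-preserving equivalence,
in both directions, between fractional Steiner tree packing and minimum Steiner tree.
We do not study Steiner trees, but \cref{thm:lower,thm:np} show that the analogous
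equivalence is false for configuration LPs.

\subsection{Approximately Convex Optimization}

Applegate and Kannan \cite{ak} showed how to sample from nearly log-concave distributions.
Building on this, Belloni, Liang, Narayanan and Rakhlin \cite{blnr} minimize a convex function
within additive error $\delta$, in polynomial time, from values with additive error $\delta/n$.
Their mixing time grows exponentially with the error beyond that point.
This is the work closest to \cref{thm:upper}: both the use of a random walk and the
exponent $\eps n/\delta$ for small $\delta$ come from it.
We give a short self-contained analysis that works with integer demands and multiplicative errors.
Like Zhang, Liang and Charikar \cite{zlc}, we bound a hitting time instead of a mixing time.

Singer and Vondr\'ak \cite{sv} and Risteski and Li \cite{rl} proved super-polynomial lower bounds
for optimization with erroneous values.
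For Lipschitz functions on the Euclidean ball, \cite{rl} locates the largest tolerable error at
$\max(\delta^2/\sqrt{n}, \delta/n)$, up to logarithmic factors.
These bounds do not apply to our problem.
Their hard functions are not optimal values of configuration LPs,
and their oracles return a number, whereas ours must exhibit a feasible solution.
\Cref{thm:lower} holds despite both restrictions, and it gives the right exponent
throughout the range of $\eps$ and $\delta$.
We know of no earlier result like \cref{thm:np} or \cref{thm:eth}.

\section{Knapsack from an LP Oracle}
\label{sec:walk}

Fix $\theta \in (0,1/2]$. We first aim for the ratio $(1+\eps)(1+\theta)$.
Scale the profits so that $\max_i p_i = 1$. Then $1 \le \OPT \le n$. Let
\[ N \defeq \ceil{12n/\theta}, \qquad M \defeq 5N^2n^2, \qquad \Omega \defeq \{0,1,\ldots,M\}^n. \]
Two points of $\Omega$ are joined by an \emph{edge} if they differ by $\pm e_i$ for some $i$.

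\subsection{Good Demand Vectors}

We look for a demand vector that has high profit but needs few bins. Define
\[ G(b) \defeq f(b) + (M-p^Tb)^+ \qquad\textrm{and}\qquad \Gt(b) \defeq \ft(b) + (M-p^Tb)^+. \]
Then $G \le \Gt \le (1+\eps)G$.
For all $R \ge 1$ and $t \ge 0$ we have $t/R + (M-t)^+ \ge M/R$.
So \cref{lem:read} gives $G(b) \ge M/\OPT$, and on $\Omega$ we get
\begin{equation}\label{eq:range}
M/n \le G(b) \le \Gt(b) \le 4nM.
\end{equation}

\begin{definition}
A point $b \in \Omega$ is good if $G(b) \le (1+\theta)M/\OPT$, and bad otherwise.
\end{definition}

\begin{lemma}\label{lem:good}
If $b$ is good, then either the most profitable singleton or a configuration in the oracle's answer
to $b$ is $(1+\eps)(1+\theta)$-approximate.
\end{lemma}
\begin{proof}
Let $R \ge 1$ be the largest profit among these configurations. By \cref{lem:read},
$M/R \le \Gt(b) \le (1+\eps)(1+\theta)M/\OPT$.
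\end{proof}

Let $S$ be an optimal configuration and let $b^* \defeq \ceil{M/\OPT}\one_S \in \Omega$.
Since $n/M \le \theta/4$, we have $G(b^*) \le \ceil{M/\OPT} \le (1+\theta/4)M/\OPT$.
As $\theta \le 1/2$, this implies
\begin{equation}\label{eq:gap}
G(b^*) \le (1-\theta/2)\,G(b) \qquad \textrm{for every bad } b.
\end{equation}

\subsection{A Flow Towards the Optimum}

Give each point the weight $w(b) \defeq G(b)^{-N}$.
For $b \in \Omega$ and $i \in [n]$, let $d_i \defeq |b^*_i-b_i|$ and let $s_i \in \{-1,0,1\}$
be the sign of $b^*_i-b_i$.
Define a flow in which each $b$ sends $d_iw(b)$ units to $b+s_ie_i$, for every $i$ with $d_i>0$.
Each edge is used in one direction only, namely towards $b^*$.

\begin{lemma}\label{lem:flow}
The weights of the two ends of an edge differ by a factor of at most 2.
At every bad point $b$, the outflow exceeds the inflow by at least $w(b)$.
\end{lemma}
\begin{proof}
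Fix $b \in \Omega$, and let $y$ attain the maximum in \eqref{eq:dual}.
Let $g \defeq y-p$ if $p^Tb<M$, and $g \defeq y$ otherwise.
Then $|g_i| \le 1$ for all $i$, and
\begin{equation}\label{eq:subgrad}
G(b') \ge G(b) + g^T(b'-b) \qquad\textrm{for all } b' \in \Omega.
\end{equation}
Let $\beta \defeq Nn/M \le 1/5$.
Consider a neighbor $b-\sigma e_i \in \Omega$, where $\sigma = \pm 1$,
and let $u \defeq \sigma g_i/G(b)$. By \eqref{eq:range}, $N|u| \le \beta$.
We have $-\ln(1-u) \le u+u^2$ for $|u| \le 1/2$, and $e^t \le 1+t+t^2$ for $|t| \le 1$.
So \eqref{eq:subgrad} gives
\begin{equation}\label{eq:ratio}
\frac{w(b-\sigma e_i)}{w(b)} \le (1-u)^{-N} \le e^{N(u+u^2)} \le 1+Nu+5\beta^2 \le 2.
\end{equation}
This proves the first claim.

The outflow at $b$ is $w(b)\sum_i d_i$.
If $d_i>0$, the inflow along coordinate $i$ is $(d_i+1)w(b-s_ie_i)$,
or 0 if that neighbor is outside $\Omega$.
If $d_i=0$, it comes from at most two neighbors and is at most $4w(b)$.
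By \eqref{eq:ratio},
\begin{align*}
\frac{\textrm{inflow}}{w(b)}
&\le 4n + \sum_{i=1}^n d_i\left(1+\frac{Ns_ig_i}{G(b)}+5\beta^2\right) \\
&\le 4n + \sum_{i=1}^n d_i + \frac{N g^T(b^*-b)}{G(b)} + 5\beta^2nM.
\end{align*}
Here $5\beta^2nM = n$.
If $b$ is bad, then \eqref{eq:subgrad} and \eqref{eq:gap} give $g^T(b^*-b) \le -\theta G(b)/2$.
So the outflow minus the inflow is at least $(N\theta/2-5n)w(b) \ge w(b)$.
\end{proof}

For an edge $e=\{b,b'\}$ and a function $\phi$ on $\Omega$, write
$w_e \defeq \min(w(b),w(b'))$ and $\Delta_e\phi \defeq |\phi(b)-\phi(b')|$.

\begin{lemma}\label{lem:hardy}
If $\phi:\Omega\to\mathbb{R}$ vanishes at all good points, then
\[ \sum_b w(b)\phi(b)^2 \le 16nM^2\sum_e w_e(\Delta_e\phi)^2. \]
\end{lemma}
\begin{proof}
Let $W$ be the left-hand side and let $J_e$ be the flow on edge $e$.
By \cref{lem:flow}, $J_e \le 2Mw_e$.
Multiply the net outflow at each point $b$ by $\phi(b)^2$ and sum over $b$.
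By \cref{lem:flow} and the Cauchy-Schwarz inequality,
\begin{align*}
W &\le \sum_{e = (b \to b')} J_e\big(\phi(b)^2-\phi(b')^2\big) \\
&\le 2M\Big(\sum_e w_e(\Delta_e\phi)^2\Big)^{1/2}
\Big(\sum_{e=\{b,b'\}} 2w_e\big(\phi(b)^2+\phi(b')^2\big)\Big)^{1/2}.
\end{align*}
Each point lies on at most $2n$ edges, so the last sum is at most $4nW$. Square and rearrange.
\end{proof}

\subsection{Algorithm \kswalk}

We cannot compute $w$, so we run a Metropolis walk with the weights
$\wt(b) \defeq \Gt(b)^{-N}$. Let
\[ \lambda \defeq \frac{1}{64n^2M^2(1+\eps)^N}, \qquad
T \defeq \ceil{\frac{n\ln(M+1)+N\ln(4n^2)+2}{\lambda}}. \]

\begin{algorithm}[H]
\caption{$\kswalk(p,\eps,\theta)$: Requires $\max_i p_i=1$ and $\theta \in (0,1/2]$.}
\begin{algorithmic}[1]
\State $b = 0$
\For{$t \in [T]$}
    \State With probability $1/2$, skip this iteration.
    \State Choose $b'$ uniformly from the $2n$ vectors $b \pm e_i$.
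    \If{$b' \in \Omega$}
        \State Call the oracle on $b'$. Set $b=b'$ with probability $\min(1,\wt(b')/\wt(b))$.
    \EndIf
\EndFor
\State \Return the most profitable of the singletons and the configurations seen
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
\kswalk{} makes $(1+\eps)^N\poly(n/\theta)$ oracle calls. With probability at least $2/3$,
its output is $(1+\eps)(1+\theta)$-approximate.
\end{lemma}
\begin{proof}
There are at most $T$ calls.
By \cref{lem:good}, it suffices to show that the walk is likely to visit a good point.

Let $P$ be the transition matrix, let
$\langle\phi,\psi\rangle \defeq \sum_b \wt(b)\phi(b)\psi(b)$,
and define $\wt_e$ in the same way as $w_e$.
For an edge $e=\{b,b'\}$ we have $\wt(b)P(b,b') = \wt_e/(4n)$, so $P$ is self-adjoint.
It is positive semidefinite because the walk stays put with probability at least $1/2$.
Since $(1+\eps)^{-N}w \le \wt \le w$, \cref{lem:hardy} shows that every $\phi$
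vanishing at the good points satisfies
\[ \langle\phi,(I-P)\phi\rangle = \frac{1}{4n}\sum_e \wt_e(\Delta_e\phi)^2
\ge \lambda\langle\phi,\phi\rangle. \]
Hence the restriction $P_B$ of $P$ to the set $B$ of bad points has operator norm at most $1-\lambda$.
If the starting point $0$ is bad, the probability of staying in $B$ for $T$ steps is
\[ \big((P_B)^{T}\one_B\big)(0)
\le (1-\lambda)^T\sqrt{\frac{\sum_b \wt(b)}{\wt(0)}}
\le e^{-\lambda T}\sqrt{(M+1)^n(4n^2)^N} \le e^{-2}, \]
where $(P_B)^T$ is the $T$-th power of $P_B$ and the middle step uses \eqref{eq:range}.
\end{proof}

\textbf{\Cref{thm:upper}.} \emph{\thmUpper}
\begin{proof}
If $\delta \le 2$, run \kswalk{} with $\theta \defeq \delta/4$.
The ratio is at most $(1+\delta/2)(1+\delta/4) \le 1+\delta$,
and $(1+\eps)^N \le 2e^{48\eps n/\delta}$.

If $\delta>2$, split the items evenly into $k \defeq \floor{(1+\delta)/3} \ge \delta/6$ groups.
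Run \kswalk{} with $\theta \defeq 1/2$ on each group, and return the best output.
On the group given by \cref{lem:groups}, the walk achieves ratio 3 with probability at least $2/3$.
The overall ratio is then at most $3k \le 1+\delta$.
Each group has at most $6n/\delta+1$ items, so $(1+\eps)^N \le 2^{24}e^{144\eps n/\delta}$.
\end{proof}

\section{Knapsack from a Sub-Instance Oracle}
\label{sec:peel}

In this section we write $f(X)$ and $\ft(X)$ for $f(\one_X)$ and $\ft(\one_X)$.
The plan resembles the subgraph-removal method of Boppana and Halld\'orsson \cite{bh}.
We repeatedly find and discard a set that no configuration can overlap much.

Discard the items of profit less than $\max_i p_i/(2n)$, which at most halves $\OPT$.
Scale the remaining profits to lie in $[1,2n]$, and let $H \defeq 1+\ln(2n^2)$.
For any chain $V_0 \supsetneq V_1 \supsetneq \cdots \supsetneq V_t = \emptyset$
of sets of remaining items,
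\begin{equation}\label{eq:harmonic}
\sum_{j=0}^{t-1}\frac{p(V_j \setminus V_{j+1})}{p(V_j)}
\le 1+\sum_{j=0}^{t-2}\ln\frac{p(V_j)}{p(V_{j+1})} \le H.
\end{equation}

\begin{algorithm}[H]
\caption{$\kspeel(V,p,\eps)$: Requires $\eps|V| \le 1/4$.}
\begin{algorithmic}[1]
\While{$V \neq \emptyset$}
    \State $X = V$ \quad and \quad $K = \ft(V)$
    \While{some $i \in X$ has
    $\displaystyle \ft(X)-\ft(X\setminus\{i\}) \le \eps K + \frac{Kp_i}{2Hp(X)}$}
        \State $X = X \setminus \{i\}$
    \EndWhile
    \State $V = V \setminus X$
\EndWhile
\State \Return the most profitable configuration seen
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
When the inner loop ends, $X \neq \emptyset$, and every configuration $S$ satisfies
$p(S \cap X) \le 2Hp(X)/K$.
\end{lemma}
\begin{proof}
Suppose $X$ becomes empty. Add up the inequalities that caused the deletions.
By \eqref{eq:harmonic}, we get $K \le \eps|V|K + K/2 \le 3K/4$, which is false since $K \ge 1$.

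Since $X \subseteq V$, we have $\ft(X) \le f(X)+\eps K$.
Let $y \in Y$ satisfy $y(X)=f(X)$.
For $i \in X$, \eqref{eq:dual} gives $f(X\setminus\{i\}) \ge f(X)-y_i$. So
\[ y_i \ge f(X)-f(X\setminus\{i\}) \ge \ft(X)-\eps K-\ft(X\setminus\{i\}) > \frac{Kp_i}{2Hp(X)}. \]
Sum this over $i \in S \cap X$ and use $y(S \cap X) \le 1$.
\end{proof}

\textbf{\Cref{thm:peel}.} \emph{\thmPeel}
\begin{proof}
By \cref{lem:peel}, \kspeel{} terminates after $O(|V|^3)$ calls.
Let $R$ be the profit of its output.
By \cref{lem:read}, $K \ge p(V)/R$ in each iteration of the outer loop.
So every configuration $S$ has $p(S \cap X) \le 2HR\,p(X)/p(V)$ in that iteration.
The sets $X$ partition the initial set $V$, so \eqref{eq:harmonic} gives
$p(S) \le 2H^2R$ for every configuration $S$ inside it.

Now split the items into at most $1+8\eps n$ groups, each of size at most
$\max(1,\floor{1/(4\eps)})$. Run \kspeel{} on each group that has more than one item,
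and return the best of the outputs and the singletons.
By \cref{lem:groups}, the ratio is at most $4H^2(1+8\eps n)$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

For an integer $r \ge 1$ and a set $S \subseteq [n]$, let $\Ccal(r,S)$ consist of
all sets of size at most $r$ and all subsets of $S$.
Let $f_S$ be its LP value, and write $f_0$ for $f_\emptyset$.
Hiding a set among the small ones is a familiar device in oracle lower bounds \cite{jk,ghim,sf}.
What we need is a sharp criterion for when an LP solver can ignore the hidden set.

\subsection{Solving the LP without the Hidden Set}

\begin{lemma}\label{lem:base}
$f_0(b) = \max(\|b\|_\infty, \|b\|_1/r)$, and an optimal solution can be found in polynomial time.
\end{lemma}
\begin{proof}
The dual solutions $e_i$ and $\one_{[n]}/r$ give the lower bound.
For the upper bound, use McNaughton's rule \cite{mcnaughton}.
Place intervals of lengths $b_1,\ldots,b_n$ end to end, and wrap them around a circle whose
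length is the claimed value.
Each point of the circle is covered by at most $r$ intervals, and by none of them twice.
The endpoints cut the circle into at most $n+1$ arcs.
Give the set of items covering each arc a weight equal to the arc's length.
\end{proof}

We call this the \emph{default solution} for $b$. It does not depend on $S$.
Sort the items by non-increasing demand, breaking ties by index,
and let the \emph{prefix} $T_j$ consist of the first $j$ items.

\begin{definition}
A set $T$ exposes $S$ if $|S \cap T| > r+\eps|T|/2$.
\end{definition}

\begin{lemma}\label{lem:prefix}
If no prefix of $b$ exposes $S$, then the default solution costs at most $(1+\eps)f_S(b)$.
\end{lemma}
\begin{proof}
Let $L$ be what remains of $S$ after removing its first $r$ items in the sorted order.
Then $y \defeq \one_{[n]\setminus L}/r$ is dual feasible for $\Ccal(r,S)$.
For every $j$,
\[ |L \cap T_j| = (|S \cap T_j|-r)^+ \le \eps|T_j|/2. \]
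Since $b$ is a non-negative combination of the vectors $\one_{T_j}$,
we get $b(L) \le \eps\|b\|_1/2$. Therefore
\[ f_S(b) \ge y^Tb \ge \left(1-\frac{\eps}{2}\right)\frac{\|b\|_1}{r}
\ge \frac{\|b\|_1}{(1+\eps)r}. \]
Also $f_S(b) \ge \|b\|_\infty$. Now apply \cref{lem:base}.
\end{proof}

\subsection{A Random Set Is Rarely Exposed}

\begin{lemma}\label{lem:rare}
Let $r<s\le n$ and $s-r \le \eps n/11$, and let $S$ be a uniformly random set of $s$ items.
For any fixed $b$, the probability that some prefix of $b$ exposes $S$ is at most $2^{-r}$.
\end{lemma}
\begin{proof}
Suppose $T_j$ exposes $S$, and let $t \defeq |S \cap T_j|$.
Then $r<t\le s$ and $j \le j_t \defeq \floor{2(t-r)/\eps} \le n$.
So $|S \cap T_{j_t}| \ge t$.
For a fixed $t$, this last event has probability at most
\[ \binom{s}{t}\left(\frac{j_t}{n}\right)^t
\le \left(\frac{2es(t-r)}{t\eps n}\right)^t
\le \left(\frac{2e(s-r)}{\eps n}\right)^t
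\le \left(\frac{2e}{11}\right)^t \le 2^{-t}. \]
The second inequality holds because $t \le s$ implies $(t-r)/t \le (s-r)/s$.
Sum over $t>r$.
\end{proof}

\textbf{\Cref{thm:lower}.} \emph{\thmLower}
\begin{proof}
The claim is trivial if $r=0$, so let $r \ge 1$. Let $s \defeq \floor{(1+\delta)r}+1$.
Then $s-r \le \delta r+1 \le \eps n/11$. Since $r \le n/22$, we also have $s \le n/2$.
Choose $S$ uniformly among the sets of size $s$, and let $\Ccal \defeq \Ccal(r,S)$.
The oracle returns the default solution if no prefix of $b$ exposes $S$,
and an optimal solution otherwise. It is $\eps$-accurate by \cref{lem:prefix}.

Fix the algorithm's random bits, and consider the run in which every query is answered as it would
be for $\Ccal(r,\emptyset)$. The queries and the output of this run do not depend on $S$.
The true run can differ from it only if a prefix of one of its demand vectors exposes $S$,
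or if one of its tested sets has more than $r$ items and lies inside $S$.
For each query, this has probability at most $2^{-r}$,
by \cref{lem:rare} in the first case and because $(s/n)^{r+1} \le 2^{-r}$ in the second.

Since $s/(1+\delta)>r$, a $(1+\delta)$-approximate solution is a subset of $S$
with more than $r$ items. The output of the fixed run is such a set with probability at most $2^{-r}$.
So the algorithm succeeds with probability at most $(Q+1)2^{-r}$ over $S$ and its random bits,
and hence with at most this probability for some fixed $S$.
\end{proof}

\begin{proof}[Proof of \cref{cor:poly}]
For the upper bound, use \cref{thm:upper} with $\delta \defeq \eps n/\lg n$.
For the lower bound, let $Q=n^c$ and $\delta \defeq \eps n/(22(c\lg n+4))$.
For large $n$ we have $\delta \ge \eps$, and \cref{thm:lower} bounds the success probability by $1/4$.
\end{proof}

\section{Explicit Variants}
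\label{sec:explicit}

\Cref{lem:prefix} says that an LP solver needs to know $S$ only when it is handed a set
that exposes $S$. We will make $S$ a codeword, so that such a set can be list-decoded.
The codeword will encode the solution to a hard search problem.
Hiding a codeword among irrelevant points in this way is reminiscent of the fuzzy vault
of Juels and Sudan \cite{js}.

\subsection{From Codes to Variants}

A \emph{code} assigns a set $S_z \subseteq [n]$ to each $z \in \{0,1\}^k$,
computably in polynomial time.
An \emph{$(r,\eps)$-decoder} takes a set $T \subseteq [n]$ and outputs a list that contains
\begin{itemize}
\item every $z$ such that $T$ exposes $S_z$, and
\item every $z$ such that $T \subseteq S_z$ and $|T|>r$.
\end{itemize}

An instance of our variants consists of a code, the number $r$, and a Boolean circuit $\varphi$
with $k \le n$ inputs and size at most $n$.
We promise that $\varphi$ has at most one satisfying assignment.
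The configurations are $\Ccal(r,S_z)$ if $z$ satisfies $\varphi$,
and $\Ccal(r,\emptyset)$ if $\varphi$ is unsatisfiable.

\begin{lemma}\label{lem:variant}
With at most $n$ calls to an $(r,\eps)$-decoder, and in time polynomial in the input size and the
lengths of the lists, we can do each of the following:
\begin{itemize}
\item solve the configuration LP within a factor $1+\eps$, for any demand vector;
\item perform a feasibility test;
\item compute the satisfying assignment of $\varphi$ from any configuration with more than $r$ items.
\end{itemize}
\end{lemma}
\begin{proof}
Given $b$, decode each prefix and evaluate $\varphi$ on every listed $z$.
If none satisfies $\varphi$, return the default solution.
It is optimal if $\varphi$ is unsatisfiable, and $(1+\eps)$-approximate by \cref{lem:prefix} otherwise.

If we find the satisfying assignment $z$, we solve the LP exactly.
Any configuration inside $S_z$ may be replaced by $S_z$ itself,
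so the optimum is $\min_{t \ge 0}\big(t+f_0((b-t\one_{S_z})^+)\big)$.
By \cref{lem:base}, this is a linear program with $O(n)$ variables and constraints.

For the other two tasks, let $|C|>r$ and decode $C$.
Then $C$ is a configuration exactly when some listed $z$ satisfies $\varphi$ and has $C \subseteq S_z$.
\end{proof}

For hardness we use the isolation theorem of Valiant and Vazirani \cite{vv}.
It gives a randomized polynomial-time procedure that adds parity constraints to a circuit with
$k$ inputs, without adding inputs. If the circuit was satisfiable, then with probability
$\Omega(1/k)$ the result has exactly one satisfying assignment.
So an algorithm that finds unique satisfying assignments decides satisfiability,
with one-sided error and polynomial overhead.
Runs on instances that violate a promise do no harm,
because we can cut them off at the time bound and verify any assignment found.

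\subsection{Parvaresh-Vardy Codes}

Let $q$ be a prime, $k \ge 2$, and $h,\ell \ge 1$.
Let $E \in \F_q[X]$ be irreducible of degree $k$.
View $z \in \{0,1\}^k$ as a polynomial of degree less than $k$ over $\F_q$,
and let $z_j \defeq z^{h^j} \bmod E$.
The items are the $n \defeq q^{\ell+1}$ points of $\F_q^{\ell+1}$, and
\[ S_z \defeq \{(a,z_0(a),\ldots,z_{\ell-1}(a)) : a \in \F_q\}. \]
This is the code of Parvaresh and Vardy \cite{pv}.
The next lemma is their decoder, with parameters chosen as by
Guruswami, Umans and Vadhan \cite{guv}. We include the proof for completeness.

\begin{lemma}\label{lem:pv}
If $h^\ell \ge 2/\eps$ and $r \defeq \ell hk$, then this code has a deterministic
$(r,\eps)$-decoder that runs in time $\poly(n,k,h^\ell)$.
\end{lemma}
\begin{proof}
Given $T$, find a non-zero polynomial $\Phi(X,Y_0,\ldots,Y_{\ell-1})$ that vanishes on $T$,
with degree at most $|T|/h^\ell$ in $X$ and at most $h-1$ in each $Y_j$.
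One exists because there are more than $|T|$ coefficients to choose.
Divide $\Phi$ by $E(X)$ as often as possible.
Since $E$ has no root in $\F_q$, the result still vanishes on $T$.

The polynomial $\Phi(X,z_0(X),\ldots,z_{\ell-1}(X))$ has degree at most $\eps|T|/2+r$,
and it has at least $|S_z \cap T|$ roots. So it is zero if $T$ exposes $S_z$.
In that case $z$ is a root of
\[ \Phi^*(Z) \defeq \Phi(X,Z,Z^h,\ldots,Z^{h^{\ell-1}}), \]
viewed as a polynomial over the field $\F_q[X]/(E)$.
Distinct monomials in the $Y_j$ become distinct powers of $Z$, and $E$ does not divide $\Phi$.
So $\Phi^*$ is non-zero, and its degree is less than $h^\ell$.
Berlekamp's algorithm \cite{berlekamp} lists its roots in deterministic time $\poly(q,k,h^\ell)$.

Finally, if $T \subseteq S_z$ and $|T|>r\ge k$, we recover $z=z_0$ by interpolation.
\end{proof}

\textbf{\Cref{thm:np}.} \emph{\thmNP}
\begin{proof}
The variant consists of the instances that use this code with
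$h \defeq \ceil{(2n^\gamma)^{1/\ell}}$ and $r \defeq \ell hk$.
\Cref{lem:variant,lem:pv}, with $\eps \defeq n^{-\gamma}$, give the LP algorithm.
If an accuracy $\eps<n^{-\gamma}$ is requested, then $k \le n<\eps^{-1/\gamma}$.
We can then try all $2^k$ assignments and solve the LP exactly. This gives the PTAS.

Let $\varphi$ be a circuit of size $m \ge k \ge 2$ with exactly one satisfying assignment.
Choose a prime $q \in [m^c,2m^c]$, where $c$ is a large constant,
and find $E$ by testing random polynomials for irreducibility.
With unit profits, $\OPT \ge q$. Since $h \le 3n^{\gamma/\ell}$ and $k \le n^{1/c}$,
\[ \frac{\OPT}{r} \ge \frac{n^{1/(\ell+1)-\gamma/\ell}}{3\ell k} > n^\kappa \]
when $c$ is large enough.
So an $n^\kappa$-approximate solution to KS has more than $r$ items,
and \cref{lem:variant} recovers the assignment from it.
By the isolation theorem, a polynomial-time algorithm for this would give $\mathrm{NP}=\mathrm{RP}$.
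\end{proof}

\subsection{Random Linear Codes}

Let $q \ge 5$ be a prime, $d \ge 1$, $D \defeq 2^d$ and $c \defeq \ceil{2d/\lg q} \le d$.
Call a sequence $v_1,\ldots,v_D \in \F_q^d$ \emph{spread} if no subspace of codimension $c$
contains $3d$ of its terms.

\begin{lemma}\label{lem:spread}
A uniformly random sequence is spread with probability at least $1/2$.
\end{lemma}
\begin{proof}
There are at most $q^{cd}$ subspaces of codimension $c$, and at most
$D^{3d} \le q^{3cd/2}$ choices of $3d$ indices.
The chosen terms all lie in a given subspace with probability $q^{-3cd}$.
So the failure probability is at most $q^{-cd/2} \le 1/2$.
\end{proof}

Let $k \le d\floor{\lg q}$, and embed $\{0,1\}^k$ in $\F_q^d$ by reading blocks of
$\floor{\lg q}$ bits as field elements.
The items are the $n \defeq q2^d$ elements of $[D]\times\F_q$, and
\[ S_z \defeq \{(j,v_j^Tz): j \in [D]\}. \]
We decode by guessing an error-free set of positions, as in Prange's method \cite{prange}.

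\begin{lemma}\label{lem:linear}
If the sequence is spread and $r \defeq 3d$, then for every $\eps \in (0,1]$ this code has a
deterministic $(r,\eps)$-decoder that runs in time $n^{O(\log(2/\eps))}$.
\end{lemma}
\begin{proof}
Any $3d$ items with distinct first coordinates give a linear system for $z$ of rank at least $d-c+1$.
It has at most $q^{c-1} \le 4^d \le n^2$ solutions, which we can list.
This handles the case $T \subseteq S_z$ with $|T|>r$.

For a general $T$, cut it into at most $\eps|T|/(6d)+1$ blocks of size at most $\ceil{6d/\eps}$.
If every block had at most $3d$ items of $S_z$, then $|S_z \cap T| \le \eps|T|/2+r$.
So if $T$ exposes $S_z$, some block contains $3d$ items of $S_z$.
We therefore solve the system for every set of $3d$ items within a block that have
distinct first coordinates.
The number of such sets per block is at most
$\binom{\ceil{6d/\eps}}{3d} \le (7/\eps)^{3d} \le n^{3\lg(7/\eps)}$.
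\end{proof}

\textbf{\Cref{thm:eth}.} \emph{\thmETH}
\begin{proof}
The variant consists of the instances that use this code with a spread sequence and $r \defeq 3d$.
\Cref{lem:variant,lem:linear} give the PTAS.

Take a satisfiable 3-CNF formula on $k$ variables, with $k$ large.
Apply the isolation theorem to get a circuit $\varphi$ of size $\poly(k)$.
Choose a prime $q \in [\sqrt{\lg k},2\sqrt{\lg k}]$, let $d \defeq \ceil{k/\floor{\lg q}}$,
and choose the $v_j$ at random.
Then $n=2^{o(k)}$, and $n$ exceeds the size of $\varphi$.
By \cref{lem:spread}, with probability $\Omega(1/k)$ we have a valid instance
in which $\varphi$ is satisfiable.

Since $\lg n \ge d \ge \sqrt{k}$, we have $q=o(\lg\lg n)$. So with unit profits,
\[ \frac{\OPT}{r} \ge \frac{2^d}{3d} \ge \frac{n}{3q\lg n} > \frac{n}{\lg n\lg\lg n}. \]
An $n/(\lg n\lg\lg n)$-approximate solution thus has more than $r$ items,
and \cref{lem:variant} with $\eps=1$ turns it into a satisfying assignment.
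If such a solution could be found in time $\poly(n)$, then $O(k)$ repetitions would decide 3-SAT
in randomized time $2^{o(k)}$.
\end{proof}

\section{Future Work}
\label{sec:future}

For sub-instance oracles, a polylogarithmic gap remains between \cref{thm:lower,thm:peel}.
We do not know whether an exact sub-instance oracle gives a constant ratio for KS.

The hardness exponent in \cref{thm:np} is smaller than the exponent $1-\gamma$
of the black-box bound. Closing this gap by our method would need larger sets $S_z$
that can still be decoded from very few of their items.
It would also be interesting to remove the promise from our variants.

Finally, our variants are artificial.
Is there a natural one, such as geometric bin-packing in a fixed dimension,
whose configuration LP provably has a better approximation ratio than its knapsack problem?

\end{document}
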